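\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\cR}{\mathbb{R}}
\newcommand{\cZ}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\eps}{\varepsilon}

\title{Worst-case Unpredictability of Gradient Descent\\ Even on Strict Saddle Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on a coercive polynomial, with step size at most $1/L$, is usually regarded as tame: it decreases the objective, it converges, and it almost never stops at a strict saddle. Du et al.~\cite{du} and Zuo~\cite{zuo} showed that a chain of saddle points can make gradient descent slow. We show that such a chain can also make it compute. Call a step size \emph{good} if gradient descent from Gaussian initialization finds a global minimum with probability tending to one as the initialization scale tends to zero. We prove that every effective $F_\sigma$ subset of $(0,1/L]$ is the set of good step sizes of a strict saddle polynomial of fixed degree and dimension, while at every other step size the probability of reaching a spurious minimum has limit superior one. No other sets admit this dichotomy. It follows that the success of gradient descent from small initialization is undecidable, at any step size however small. It also follows that there is a polynomial whose good step sizes are exactly the Martin-L\"of random ones, so that almost every step size is good but no computable one is. The construction also works for perturbed gradient descent with noise as large as the initialization.
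\end{abstract}

\section{Introduction}

Many guarantees for non-convex optimization in machine learning have a common form. The objective is a polynomial, such as the loss in matrix sensing. Gradient descent is run with a small constant step size from a random point near the origin. One then proves that it finds the desired solution with high probability, provided the initialization is small enough~\cite{lmz,stoger}. Each such proof is tailored to its problem, and one would like a general criterion.

There are reasons to hope for one. Suppose the polynomial is coercive and the step size is at most $1/L$, where $L$ bounds the Hessian on the relevant region. Then the objective decreases at every step, and the iterates converge along a path of finite length~\cite{ama}. The limit is almost surely not a strict saddle~\cite{lee}. There are no cycles and no chaos. Moreover, the usual questions about the landscape, such as whether all saddles are strict or all local minima are global, are decidable by Tarski's algorithm.

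However, saddle points have a memory. In the examples of Du et al.~\cite{du} and Zuo~\cite{zuo}, a long stay near one saddle point brings the iterate very close to the stable manifold of the next, where it then stays longer by a constant factor. Zuo drew the conclusion that randomness is needed for efficiency. The same recurrence can be read in a second way. A saddle point converts a time into a distance and a distance into a time, so a chain of saddle points performs arithmetic.

We ask how much arithmetic such a chain can perform, and whether the outcome of gradient descent can be predicted at all. It turns out that a chain of fixed length can check candidate solutions of a Diophantine equation, and can also read its own step size. So no general criterion exists, and there are polynomials on which randomness is necessary in a literal sense.

\subsection{Related Work}

Avoidance of strict saddles was proved in~\cite{lee} and has since been extended widely; see~\cite{musat} for a recent account. Adding noise makes the escape fast~\cite{ge,jin}. These results do not say which local minimum is reached. Work on small initialization studies that question for particular models, often by following the trajectory from one saddle point to the next~\cite{lll}.

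Among negative results, the closest to ours in method are~\cite{du,zuo}, from which we take the chain of saddle points that release one coordinate after another. Fearnley et al.~\cite{fghs} showed that finding an approximate KKT point is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$. All of these concern efficiency. Fractal dependence on the step size or the initial point has been observed~\cite{sohl} and proved~\cite{liang} for \emph{large} step sizes, where the iteration is chaotic.

Undecidability is known for other classes of dynamical systems. Cardona, Miranda and Peralta-Salas~\cite{cmp} constructed a Turing complete gradient flow in the plane, using a non-polynomial potential and unbounded trajectories. Korda~\cite{korda} and Shevchenko, Liu and Liu~\cite{sll} recently proved that stability problems for polynomial vector fields are undecidable. This does not carry over to polynomial gradient fields. There an equilibrium is stable exactly when it is a local minimum~\cite{ak}, which is decidable. We know of no earlier undecidability result for gradient descent on polynomials with step size at most $1/L$.

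We borrow two further ideas. Richardson~\cite{richardson} showed how to reach Hilbert's tenth problem by testing integrality with a periodic function, and how to code a tuple in a single real number. Our treatment of small step sizes moves a Fourier integral toward a complex singularity, as is standard in the study of exponentially small discretization effects~\cite{fiedler,gelfreich}.

\subsection{Summary of Results}

Call a step size \emph{good} if gradient descent from $N(0,\alpha^2I)$ reaches a global minimum with probability tending to one as $\alpha\to0$. Call it \emph{bad} if it reaches a non-global local minimum with probability tending to one along some sequence $\alpha\to0$.

Theorem~\ref{thm:main} gives an algorithm that turns any effective $F_\sigma$ set $S$ into a coercive strict saddle polynomial with rational coefficients. For this polynomial, a step size $\eta\in(0,1/L]$ is good if $\eta\in S$ and bad if $\eta\notin S$. The dimension, the degree and $L$ are absolute constants. Section 4 shows that this class of sets cannot be enlarged, and derives undecidability and the example with Martin-L\"of random step sizes.

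Section 2 describes the construction informally, and Section 3 contains the proofs.

\section{Main Result and Proof Idea}

We study the iteration
\begin{equation}\label{eq:gd}
x_{k+1}=x_k-\eta\nabla f(x_k)+\zeta_k,\qquad x_0\sim N(0,\alpha^2I).
\end{equation}
Gradient descent is the case $\zeta_k=0$. By \emph{perturbed} gradient descent we mean that $(\zeta_k)$ is any random sequence that is independent of $x_0$ and satisfies $\|\zeta_k\|\le\alpha$.

\begin{definition}
A polynomial $f$ is \emph{$L$-regular} if it is coercive, its Hessian at every stationary point is either positive definite or has a negative eigenvalue, and $\|\nabla^2f\|\le L$ on an open ball that contains all local minima and the set $\{f\le f(0)+1\}$. A local minimum that is not global is \emph{spurious}.
\end{definition}

\begin{definition}
A set $S\subseteq\cR$ is an \emph{effective $F_\sigma$ set} if $\cR\setminus S=\bigcap_{n\ge1}U_n$, where some algorithm, given $n$, lists bounded rational open intervals whose union is $U_n$. We regard this algorithm as a description of $S$.
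\end{definition}

\subsection{High-level Construction of the Polynomial}

The construction has five steps.

\textbf{Step 1. Chaining saddle points.} A \emph{clock} is a coordinate $c$ with potential $\frac14(1-c^2)^2$. Started at a tiny positive value, it grows by a factor $\lambda=1+\eta$ per step and eventually settles at $1$. We group clocks into stages. Each stage is held near zero until a designated clock of the previous stage, its \emph{gate}, has run.

\textbf{Step 2. Recording passage times.} A \emph{register} is a very small coordinate that accumulates the sum over time of a polynomial in the clocks. Since the Hessian is symmetric, the register also pushes back on the clocks, but it is too small for this to matter.

\textbf{Step 3. Feeding the records back.} While a clock is held, it is even smaller than the registers, so the registers can set its starting value. Two clocks whose starting values have ratio $A$ run $\log_\lambda A$ steps apart, and a further register records this lag.

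\textbf{Step 4. Detecting integers.} If the lag between two clocks is an integer, they visit the same points. Otherwise they visit different points, and finitely many registers can detect the difference. This is where discrete time is used. The signal is exponentially small in $1/\eta$, but it is never zero.

\textbf{Step 5. Choosing a minimum.} The last coordinate has a deep well on the right and a shallow well on the left. The sign of its starting value is the sign of a polynomial in the registers.

\subsection{Why the Outcome Cannot Be Predicted}

The lag between the first two stages is of order $\log(1/\alpha)$. By Step 3 the chain can take iterated logarithms of this number. They depend on $\alpha$ but hardly at all on the random initial point, and their fractional parts are jointly dense as $\alpha\to0$. From these fractional parts the chain produces a vector $\nu\in\cR^m$. In this way each initialization scale proposes one candidate, and every integer vector is proposed with high accuracy at some scales.

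The chain then checks three things. It checks that $\nu$ is close to an integer zero of a given polynomial, that this zero names a small interval around $\eta$, and that the zero is large compared with a slowly growing function of $1/\alpha$. If all checks pass, it selects the shallow well. So failures recur as $\alpha\to0$ when $\eta$ lies in infinitely many of the named intervals. By the solution of Hilbert's tenth problem, the intervals can be those printed by any Turing machine.

\section{Proofs}

\subsection{Detailed Construction}

\paragraph{Clocks.} For $0<\eta\le1/12$ let $\lambda=1+\eta$ and $\varphi(c)=c+\eta c(1-c^2)$. Koenigs' theorem at the repelling fixed point $0$ (see~\cite[\S8]{milnor}) gives an entire function $\Psi$, depending continuously on $\eta$, with $\Psi(\lambda x)=\varphi(\Psi(x))$ and $\Psi(x)=x+O(x^2)$. Put $\psi(t)=\Psi(\lambda^t)$, so that $\psi(t+1)=\varphi(\psi(t))$.

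The map $\varphi$ is an increasing diffeomorphism of $[0,1]$, with $\varphi(c)>c$ in the interior and $0<\varphi'(1)<1$. Hence $\psi$ maps $\cR$ onto $(0,1)$ and $\psi'>0$. Moreover $\psi$ approaches its limits, and its derivatives approach zero, exponentially fast and locally uniformly in $\eta$. For $r\ge1$ define
\[
h_r(c)=c^{2r}(1-c^2),\qquad P_r(\theta)=\sum_{k\in\cZ}h_r(\psi(k+\theta)),\qquad
\Delta(\theta,x)=\sum_{k\in\cZ}\big[\psi(k+\theta+x)^2-\psi(k+\theta)^2\big].
\]
These functions are smooth, and $1$-periodic in $\theta$. The function $\Delta$ is increasing and uniformly Lipschitz in $x$, and $\Delta(\theta,n)=n$ for $n\in\cZ$ by telescoping. Therefore
\begin{equation}\label{eq:delta}
|\Delta(\theta,x)-x|\le1,\qquad |\Delta(\theta,x)-n|\le C_\eta|x-n|\quad(n\in\cZ).
\end{equation}
Summing the identity $\varphi(c)^2-c^2=2\eta h_1(c)+\eta^2(h_1(c)-h_2(c))$ along an orbit gives
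\begin{equation}\label{eq:eta}
1-2\eta P_1=\eta^2(P_1-P_2)>0 .
\end{equation}
This identity will let the chain measure $\eta$.

\begin{lemma}\label{lem:phase}
There is an absolute constant $q\ge2$ such that, for every $\eta\in(0,1/12]$, the map $P=(P_1,\dots,P_q):\cR/\cZ\to\cR^q$ is injective and $P'$ never vanishes. In particular, there is $c_\eta>0$ with $\|P(\theta+x)-P(\theta)\|\ge c_\eta\operatorname{dist}(x,\cZ)$ for all $\theta$ and $x$.
\end{lemma}

\begin{proof}
\emph{Step sizes in a compact interval $[\eta_1,1/12]$.} Write $s_k(\theta)=\psi(k+\theta)^2$. The numbers $P_r(\theta)$, $r\ge1$, are the moments of the finite measure $\sum_k s_k(1-s_k)\delta_{s_k}$ on $[0,1]$. They determine its atoms, and hence they determine $\theta$ modulo $1$.

Suppose that $P_r'(\theta)=0$ for all $r$. The derivatives of the polynomials $s^r(1-s)$ span the polynomials with integral zero on $[0,1]$. So the finite positive measure $\sum_ks_k'(\theta)\delta_{s_k}$ is a multiple of Lebesgue measure, which is absurd.

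Thus the continuous functions $(P_r(\theta+x)-P_r(\theta))/x$, extended by $P_r'(\theta)$ at $x=0$, have no common zero on the compact set of $(\eta,\theta,x)\in[\eta_1,\frac1{12}]\times[0,1]\times[-\frac12,\frac12]$. Finitely many of them already have no common zero.

\emph{Small step sizes.} It remains to find one $r$ such that $(P_{r-1},P_r)$ is an embedding for all small $\eta$. Let $r$ be large, $\rho=r/2\pi$ and $\eta\le1/\rho$. Until we fix $r$, all constants are absolute.

The entire function $V=\eta\psi^2$ satisfies $V(t+1)=V(t)(1+\eta-V(t))^2$. Substitute $V=\Gamma(\omega)$, where $\Gamma(\omega)=\eta/(1-e^{-2\eta\omega})$; equivalently, $V/(\eta-V)=-e^{2\eta\omega}$. The recursion becomes
\begin{equation}\label{eq:omega}
\omega(t+1)=\omega(t)+\chi\big(\eta,\Gamma(\omega(t))\big),\qquad
\chi(\eta,v)=\frac1{2\eta}\log\Big(1+\frac{\eta(2+\eta-v)}{1-v(2+\eta-v)}\Big).
\end{equation}
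The function $\chi$ is holomorphic near $(0,0)$, is real for real arguments, and has $\chi(0,0)=1$. On the strip $\rho/2\le\operatorname{Im}\omega\le2/\eta$ we have $|\sinh\eta\omega|\ge c\eta|\omega|$. Since $\Gamma=\frac\eta2(1+\coth\eta\omega)$, on this strip
\begin{equation}\label{eq:Gamma}
|\Gamma|\le\frac C\rho,\qquad |\Gamma'|=2|\Gamma(\eta-\Gamma)|\le\frac C{|\omega|^2},\qquad
|\operatorname{Im}\Gamma|\le\frac{C\operatorname{Im}\omega}{|\omega|^2}.
\end{equation}

Let $\kappa=(\log\lambda)/\eta=1+O(1/\rho)$. Consider the complex $t$ for which $y_t=\pi/(2\eta)+\kappa\operatorname{Im}t$ lies in $[\rho,\pi/(2\eta)]$. For $\operatorname{Re}t\to-\infty$ choose the branch with $\omega(t)=\kappa t+i\pi/(2\eta)+o(1)$ and $\omega'(t)\to\kappa$, and continue it to the right by~\eqref{eq:omega}.

Follow an orbit $\omega(t+k)$, $k\in\cZ$, from the left. As long as $|\operatorname{Im}\omega-y_t|\le\rho/4$, each step increases $\operatorname{Re}\omega$ by at least $1/2$ and changes $\operatorname{Im}\omega$ by $O\big(y_t/(y_t^2+(\operatorname{Re}\omega)^2)\big)$. These changes sum to $O(1)$, so for large $\rho$ the condition holds along the whole orbit. The derivative of each step is $1+O(|\omega|^{-2})$, and $\sum|\omega|^{-2}=O(1/\rho)$ along the orbit. Hence
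\[
\operatorname{Im}\omega(t)=y_t+O(1),\qquad \omega'(t)=1+O(1/\rho).
\]

On the line $y_t=\rho$ choose $t_0$ with $\operatorname{Re}\omega(t_0)=0$, and put $\omega_0=\omega(t_0)=i\rho+O(1)$. For $n\in\{r,r+1\}$ let
\[
I_n=\int_\cR\Big(\frac{\omega(t_0+\tau)}{\omega_0}\Big)^{-n}e^{-2\pi i\tau}\,d\tau
=\frac\rho{\sqrt r}\int_\cR\Big(1-\frac{ix}{\sqrt r}\big(1+O(1/r)\big)\Big)^{-n}e^{-i\sqrt r\,x}\,dx .
\]
The last integrand is $O(1/(1+x^2))$, and it tends to $e^{-x^2/2}$ as $r\to\infty$, uniformly in $\eta$. We now fix $r$ so large that both $I_n$ equal $\rho\sqrt{2\pi/r}$ up to a relative error of $1/10$.

Let $j\in\{r-1,r\}$. The Fourier coefficients of $P_j$ satisfy
\[
\eta^{j+1}\widehat P_j(n)=\int_\cR V^j(\eta-V)\,e^{-2\pi int}\,dt .
\]
By~\eqref{eq:Gamma} we may move the contour to $t_0+\cR$. This gives $|\eta^{j+1}\widehat P_j(n)|\le C|e^{-2\pi it_0}|^n$ for $n\ge1$. As $\eta\to0$, the function $\Gamma^j(\eta-\Gamma)$ tends locally uniformly to $-(2\omega)^{-j-1}$ and is $O(|\omega|^{-2})$. Therefore
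\[
\eta^{j+1}\widehat P_j(1)=-e^{-2\pi it_0}\big[(2\omega_0)^{-j-1}I_{j+1}+o(1)\big].
\]
Also $\operatorname{Im}t_0\to-\infty$, so $|e^{-2\pi it_0}|\to0$ and the first harmonic dominates. After subtracting their means and rescaling, $P_{r-1}$ and $P_r$ are within $o(1)$ in $C^1$ of $\cos(2\pi\theta+a)$ and $\cos(2\pi\theta+a')$, for some phases $a,a'$. Because $\omega_0$ is purely imaginary, $a-a'$ is within $1/4$ of $\pm\pi/2$. Such pairs of cosines form a compact family of embeddings of the circle, and being an embedding is an open condition in $C^1$. So $(P_{r-1},P_r)$ is an embedding for all small $\eta$.
\end{proof}

\paragraph{The Diophantine equation.} We use the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{mat} with a bound on the unknowns. This form follows from its provability in elementary arithmetic~\cite{gd} together with Parikh's theorem~\cite{parikh}; see also~\cite{am}. Let $\exp_h$ denote the $h$-fold iterated exponential.

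\begin{lemma}[See \cite{mat,gd,parikh}]\label{lem:dprm}
For every elementary recursive relation $\mathcal R\subseteq\mathbb N^k$ there are an integer polynomial $Q$ and a number $h$ with the following property. A vector $x\in\cZ^k$ lies in $\mathcal R$ if and only if $Q(x,n)=0$ has an integer solution $n$, and in that case there is a solution with $\|n\|_\infty\le\exp_h(\|x\|_\infty)$.
\end{lemma}

We consider Turing machines that from time to time print a pair $(a,b)$ of natural numbers in binary. Apply Lemma~\ref{lem:dprm} to the relation ``the machine with a given index prints $(a,b)$ at step $s$'', and substitute the index of a machine $\cM$. We obtain absolute constants $m\ge3$, $D_0\ge1$ and $h$, and a polynomial $Q_\cM$ in $m$ variables of degree at most $D_0$, with two properties.
\begin{itemize}
\item $Q_\cM$ has an integer zero of the form $n=(s,a,b,\dots)$ if and only if $\cM$ prints $(a,b)$ at step $s$.
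\item If so, and $s$ is large, the zero can be chosen with $\|n\|_\infty\le\exp_h(s)$.
\end{itemize}

\paragraph{Registers and amplitudes.} Let $K=m+h+4$ and $J=2K+7$. For $1\le j\le J$, stage $j$ consists of the clocks $c_j=(c_{j0},\dots,c_{j,m+1})$, and its gate is $g_j=c_{j0}$. Stage $0$ is a single coordinate $u=g_0$. Stage $J+1$ is a single coordinate $w=c_{J+1}$.

Each register has a \emph{probe}, which is a polynomial in the squares of the clocks. Stage $j$ has a register $t_{ji}$ with probe $c_{ji}^2-c_{j0}^2$ for each $i\ge1$. It also has a register $p_{jir}$ with probe $h_r(c_{ji})$ for each $i\ge0$ and $r\le q$. Stage $2$ has one more register $T_0$, with probe $g_1^2-g_2^2$. We write $z$ for the vector of all registers, $H(c)$ for the vector of their probes, and
\[
E_{ji}=\sum_{r\le q}(p_{jir}-p_{j0r})^2 .
\]
Each clock has an \emph{amplitude} $A_{ji}(z)$. With $j'=2K+4$ and $j''=2K+6$, all amplitudes equal $1$ except
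\begin{align*}
A_{2i+2,1}&=1+T_{i-1}^2\quad(1\le i\le K),\qquad\text{where } T_i:=t_{2i+2,1},\\
A_{j'i}&=1+T_i^2\quad(1\le i\le m+1),\\
A_{j''i}&=1+T_0^2E_{j'i}\quad(1\le i\le m),\qquad A_{j''0}=1+T_0^2E_{j',m+1}.
\end{align*}
Next put
\[
\hat\eta=\frac{1-2p_{1,0,1}}{p_{1,0,1}-p_{1,0,2}},\qquad \nu_i=\frac{t_{j''i}}{\hat\eta}\quad(1\le i\le m),\qquad E=\sum_{i=1}^mE_{j''i}.
\]
Define the \emph{score} $G$, and the amplitude $F$ of the last coordinate $w$, by
\begin{align*}
G&=Q_\cM(\nu)^2+T_K^2(1+\|\nu\|^2)^{D_0}E+\tfrac14(\nu_3\hat\eta-\nu_2)^2+\frac{T_K^2}{1+\nu_1^2},\\
F&=(G-\tfrac12)(1+\nu_1^2)(1-2p_{1,0,1})^{2D_0+2}.
\end{align*}
Then $F$ is a polynomial in $z$ with rational coefficients. Note that $A_{ji}\ge1$ everywhere. Note also that the amplitudes of stage $j$, including $F$ when $j=J+1$, involve only registers of stages at most $j-2$.

\paragraph{The objective.} Let $D_1$ be an absolute bound on the degrees of all amplitudes, including $F$. Let $N\ge3D_1+8$ be even, and let $\beta=1/(2N)$. The coordinates of $x\in\cR^d$ are $u$, the clocks, $w$, a scalar $y$, and a vector $Z$ with one entry for each register. Write $B(g)=(1-g^2)^2$ and $R=y^2+\|Z\|^2$. Define
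\begin{align*}
f_0={}&B(u)\Big(\frac14-\frac{1-\beta}2y^2+y^4\Big)+\sum_{j=1}^J\sum_{i=0}^{m+1}\Big(\frac14B(c_{ji})+B(g_{j-1})c_{ji}^2\Big)\\
&+\frac{w^4}4-\frac{w^3}2-\frac{w^2}2+B(g_J)w^2+w^2R+R^2 .
\end{align*}
This polynomial is coercive and does not depend on $\cM$. For a rational $\sigma\in(0,1)$ put $\eps=\sigma y$ and $z=Z/\eps^3$, and let
\[
\Phi=\eps^3\langle Z,H(c)\rangle+\eps^N\Big(\sum_{j,i}c_{ji}A_{ji}(z)+wF(z)\Big).
\]
By the choice of $N$, this is a polynomial in $x$. Each of its monomials contains the factor $\eps^3$, has degree at least $4$ in $(y,Z)$, and does not involve $u$. Let $D_2$ be an absolute bound on its degree. Our objective is
\[
f=f_0+\sigma\Omega-\Phi,\qquad \Omega=R^2(1+\|x\|^2-u^2)^{D_2}.
\]

\begin{lemma}\label{lem:land}
There is an absolute constant $L\ge100(m+2)$ such that, given $\cM$, one can compute a $\sigma$ for which $f$ is $L$-regular. The local minima of $f$ are the points where $u$ and all clocks equal $\pm1$, $R=0$, and $w\in\{2,-\frac12\}$. Those with $w=2$ are global, and the others are spurious.
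\end{lemma}

\begin{proof}
Fix an open ball that contains the listed points and $\{f_0\le f_0(0)+1\}$. Choose an integer $L\ge100(m+2)$ with $\|\nabla^2f_0\|\le L-1$ on this ball. The sum $\|\Phi\|_1$ of the absolute values of the coefficients of $\Phi$ is $O(\sigma^3)$. So we can compute a $\sigma$ such that $D_2\|\Phi\|_1\le\sigma$, and $\|\nabla^2(\sigma\Omega-\Phi)\|\le1$ on the ball.

Every monic monomial occurring in $\Phi$ is at most $\Omega$ in absolute value. Hence $f\ge f_0$, which gives coercivity and the Hessian condition. For the same reason, the radial derivative $\partial=y\partial_y+Z\cdot\nabla_Z$ satisfies
\[
\partial(\sigma\Omega-\Phi)\ge(4\sigma-D_2\|\Phi\|_1)\Omega\ge0 .
\]

Consider a stationary point. The derivative $\partial_uf$ is $B'(u)$ times a positive factor that does not depend on $u$. So either $u=0$ and $\partial_u^2f<0$, or $u=\pm1$. In the second case $0=\partial f\ge4R^2$. Then $R=0$, and $f$ has the same gradient and Hessian there as $f_0$.

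Now go through the stages in order. If $g_{j-1}=\pm1$, then $\partial_{c_{ji}}f_0$ is $B'(c_{ji})$ times a positive factor. So either $c_{ji}=0$ and the Hessian has a negative diagonal entry, or $c_{ji}=\pm1$. Finally $\partial_wf_0=w(w-2)(w+\frac12)$, and $w=0$ gives a negative diagonal entry. At the remaining points the Hessian is diagonal with positive entries. The value of $f$ is $-2$ if $w=2$ and $-3/64$ if $w=-\frac12$.
\end{proof}

\subsection{Proof of Main Theorem}

Say that a pair $(a,b)$ \emph{hits} $\eta$ if $|b\eta-a|\le1$, and \emph{misses} $\eta$ if $|b\eta-a|\ge2$. Printed pairs are counted with repetition.

\begin{lemma}\label{lem:machine}
From an effective $F_\sigma$ set $S$ one can compute a machine $\cM$ such that, for all $\eta\in[0,1]$, the following hold. If $\eta\in S$, then all but finitely many printed pairs miss $\eta$. If $\eta\notin S$, then infinitely many printed pairs hit $\eta$.
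\end{lemma}

\begin{proof}
Replacing $U_n$ by $U_1\cap\dots\cap U_n$, we may assume that the $U_n$ decrease. Let $U_{n,t}$ be the part of $U_n$ listed within $t$ steps. Put $X_{n,0}=\emptyset$ and
\[
X_{n,t}=\{x\in[0,1]:\operatorname{dist}(x,\cR\setminus U_{n,t})\ge1/t\}.
\]
These are finite unions of rational intervals, and they increase to $U_n\cap[0,1]$. For each $(n,t)$, the machine prints those pairs $(a,4t)$ with $0\le a\le4t$ that hit some point of $X_{n,t}\setminus X_{n,t-1}$.

If $\eta\notin S$, then every $n$ contributes a hit. Conversely, suppose that a pair printed for $(n,t)$ does not miss $\eta$. Then $\eta$ is within $3/(4t)$ of $X_{n,t}\setminus X_{n,t-1}$, so $\eta\in U_n$. If $\eta\in S$, this leaves finitely many $n$. For each of them a neighborhood of $\eta$ in $[0,1]$ lies in some $X_{n,t_0}$, which leaves finitely many $t$.
\end{proof}

From now on $\cM$, $f$ and $\eta\in(0,1/L]$ are fixed, and constants may depend on them. We first describe what the chain is meant to do. Given any real numbers $\theta_1,\dots,\theta_J$, define an \emph{ideal run}, stage by stage, by
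\[
x_{ji}=\log_\lambda\frac{A_{ji}(z^*)}{A_{j0}(z^*)},\qquad c^*_{ji}(k)=\psi(k+\theta_j+x_{ji}),\qquad z^*=\eta\sum_{k\in\cZ}H(c^*(k)).
\]
In an ideal run the registers satisfy
\begin{equation}\label{eq:ideal}
T_0=\eta\Delta(\theta_2,\theta_1-\theta_2),\qquad t_{ji}=\eta\Delta(\theta_j,x_{ji}),\qquad E_{ji}=\eta^2\|P(\theta_j+x_{ji})-P(\theta_j)\|^2 .
\end{equation}
By~\eqref{eq:eta} we have $\hat\eta=\eta$, and $F$ equals $G-\frac12$ times a factor that is bounded below by a positive constant.

\begin{lemma}\label{lem:ideal}
\emph{(a)} If all but finitely many printed pairs miss $\eta$, then $G\ge3/4$ in every ideal run in which $T_0$ is large enough.

\emph{(b)} If infinitely many printed pairs hit $\eta$, there is a sequence $\ell_n\to\infty$ such that $G\le1/4+o(1)$, uniformly over ideal runs with $T_0\asymp\ell_n$.
\end{lemma}

\begin{proof}
Let $\Lambda(x)=\log_\lambda(1+x^2)$. By~\eqref{eq:delta} and~\eqref{eq:ideal}, $T_i=\eta\Lambda(T_{i-1})+O(1)$. In particular $T_K\to\infty$ as $T_0\to\infty$.

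(a) Suppose that $G<3/4$ along a sequence of runs with $T_0\to\infty$. Let $n$ be an integer vector nearest to $(x_{j''1},\dots,x_{j''m})$. By~\eqref{eq:delta} and Lemma~\ref{lem:phase},
\[
\|\nu-n\|\le C\sqrt E\le C\,T_K^{-1}(1+\|\nu\|^2)^{-D_0/2}.
\]
Hence $Q_\cM(n)=Q_\cM(\nu)+o(1)$, so the integer $Q_\cM(n)$ is eventually zero. Thus $\cM$ prints $(n_2,n_3)$ at step $n_1$. The third term of $G$ gives $|n_3\eta-n_2|\le\sqrt3+o(1)<2$, and the fourth gives $n_1\to\infty$. So infinitely many printed pairs fail to miss $\eta$, a contradiction.

(b) Let $s$ be a large step at which a pair hitting $\eta$ is printed. Let $n$ be a corresponding zero of $Q_\cM$ with $\|n\|_\infty\le\exp_h(s)$. Put $M=\exp_{h+2}(s)$, so that $\lambda^{|n_i|}\le\log M$. Put
\[
\rho_i=M^{-1/2}\lambda^{n_i/2}\quad(1\le i\le m),\qquad \rho_{m+1}=M^{-1/2}.
\]
For $\ell>0$ let $\bar T_0=\ell$ and $\bar T_i=\eta\Lambda(\bar T_{i-1})$. These are continuous, increasing and unbounded functions of $\ell$. We claim that $\ell$ can be chosen so that
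\begin{equation}\label{eq:guess}
\bar T_{m+1}\asymp M,\qquad \Lambda(\bar T_i)\equiv\rho_i+O(1/M)\pmod 1\quad(1\le i\le m+1).
\end{equation}
Since $\Lambda(2M)-\Lambda(M)>1$, we can first arrange $\bar T_{m+1}\in[M,2M]$ with $\Lambda(\bar T_{m+1})\equiv\rho_{m+1}$. Then $\bar T_i\ge M$ for all $i\le m+1$. Now, for $i=m,\dots,1$ in turn, increase $\ell$ until $\Lambda(\bar T_i)\equiv\rho_i$. This raises $\bar T_{i+1}$ by less than $1$. Since $\Lambda'(x)=O(1/x)$, it changes each of the values already arranged by $O(1/M)$. This proves the claim.

Take any ideal run with $T_0\asymp\ell$. Then $T_i=\bar T_i+O(1)$ for $i\ge1$, so $x_{j'i}=\Lambda(T_i)\equiv\rho_i+O(1/M)$. As $P$ is smooth and $\|P'\|$ is bounded below,
\[
E_{j'i}=\eta^2\|P'(\theta_{j'})\|^2\rho_i^2\,\big(1+O(M^{-1/3})\big).
\]
Also $T_0^2E_{j'i}\ge M^{1/3}$. The unknown factor $\|P'(\theta_{j'})\|$ cancels in the ratio of amplitudes, and we obtain $x_{j''i}=n_i+O(M^{-1/3})$ for $1\le i\le m$. Therefore $\nu=n+O(M^{-1/3})$ and $E=O(M^{-2/3})$.

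The register $T_K$ is obtained from $T_{m+1}$ by $h+3$ further logarithms, so $T_K=O(\log s)$. Since $\|n\|_\infty\le\log\log M$ and $n_1=s$, the first, second and fourth terms of $G$ tend to zero as $s\to\infty$. The third term is at most $\frac14+o(1)$. The values of $\ell$ chosen for the successive hits form the required sequence.
\end{proof}

We now show that the actual iterates follow an ideal run. Put
\[
\ell=\log(1/\alpha),\qquad \mu=1+\eta(1-\beta),\qquad \delta=\alpha^{1-\log\mu/\log\lambda}.
\]
Concavity gives $\log\mu\ge(1-\beta)\log\lambda$, so $\alpha\le\delta^{2N}$. Let $\zeta_k^u$ and $\zeta_k^y$ be the $u$ and $y$ coordinates of the noise, and put
\[
U=u(0)+\sum_{k\ge0}\lambda^{-k-1}\zeta^u_k,\qquad Y=y(0)+\sum_{k\ge0}\mu^{-k-1}\zeta_k^y .
\]
Let $\mathcal E$ be the event that $\|x_0\|\le\alpha\ell$ and $|U|,|Y|\ge\alpha/\ell$. Conditioning on the noise shows that $\Pr(\mathcal E)=1-O(1/\ell)$.

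\begin{lemma}\label{lem:real}
For small $\alpha$, on the event $\mathcal E$, there is an ideal run with $T_0\asymp\ell$ that has the following property. If its score satisfies $|G-\frac12|\ge\frac15$, then within $O(\ell)$ steps the iterates~\eqref{eq:gd} come within $o(1)$ of a local minimum $x^*$. This minimum is global if $G>\frac12$ and spurious if $G<\frac12$. Moreover $\limsup_k\|x_k-x^*\|=O(\alpha)$, and $x_k\to x^*$ if there is no noise. All estimates are uniform on $\mathcal E$.
\end{lemma}

\begin{proof}
We call a quantity \emph{negligible}, and write $\negl$ for it, if it is $O(\alpha^c)$ for some constant $c>0$. A negligible quantity times a power of $\ell$ is negligible, and a product of $O(\ell^2)$ factors $1+\negl$ equals $1+\negl$. We write $X\approx X'$ if $\ell^{-C}\le X/X'\le\ell^C$ for some constant $C$.

Let $\tau$ be the first time $k$ at which one of the conditions
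\begin{equation}\label{eq:boot}
k\le\ell^2,\qquad |y|\le\delta^{0.9},\qquad \|Z\|\le\delta^{2.7},\qquad |u|,|c_{ji}|\le2,\qquad |w|\le\delta
\end{equation}
fails. For $k<\tau$, differentiating $f$ gives the following updates, in which the $O(\alpha)$ terms are the noise:
\begin{align*}
u^+&=u\big[1+\eta(1-u^2)(1+4\|c_1\|^2)+O(\delta)\big]+O(\alpha),\\
y^+&=y\big[1+\eta(1-\beta)B(u)+O(\delta)\big]+O(\alpha),\\
c_{ji}^+&=c_{ji}\big[1+\eta(1-c_{ji}^2)(1+4\cdot\mathbf 1_{i=0}\|c_{j+1}\|^2)-2\eta B(g_{j-1})+O(\delta)\big]+\eta\eps^NA_{ji}(z)+O(\alpha),\\
w^+&=w\big[\lambda-2\eta B(g_J)+O(\delta)\big]+\eta\eps^NF(z)+O(\alpha),\\
Z^+&=Z\big[1+O(\delta)\big]+\eta\eps^3H(c)+O(\delta^4).
\end{align*}
Here we used that $\Omega$ and $H$ are polynomials in the squares of the coordinates, and that $\Phi$ is divisible by $y^3$. The forcing terms $\eps^NA_{ji}(z)$ and $\eps^NF(z)$ are polynomials in $(y,Z)$ of size $O(\delta^{0.9N})$.

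Parts 1 to 4 below concern times $k\le\tau$ and use only steps taken before $\tau$. They show that the conditions on $y$, $Z$, $u$ and the clocks still hold at time $\tau$, and that each stage takes $O(\ell)$ steps. So only the condition on $w$ can fail before all stages have run, and Part 1 rules this out. Let $k_j$ be the first time at which $|g_j|>\frac12$.

\emph{Part 1: later stages wait.} There is a constant $\gamma>0$ such that all coordinates of stages after $j$ are at most $\delta^2$ in absolute value up to time $k_j+2\gamma\ell$.

Indeed, as long as this bound holds and $k<k_j$, all their gates are at most $\frac12$ in absolute value. Since $B(\frac12)=\frac9{16}$, their multipliers lie in $(0,1-\eta/9)$, so they remain $O(\delta^{0.9N})$. From time $k_j$ on, as long as the bound holds, their multipliers lie in $(0,1+2\eta)$. The claim follows for small $\gamma$. In particular $k_{j+1}\ge k_j+2\gamma\ell$.

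\emph{Part 2: finished clocks stay finished.} Suppose that $B(g_{j-1})$ is negligible and $c=c_{ji}\in[\frac12,1+\negl]$. Then
\[
1-c^+=(1-c)\big[1-\eta c(1+c)(1+4\cdot\mathbf 1_{i=0}\|c_{j+1}\|^2)\big]+\negl .
\]
The bracket lies in $[0,1-\eta/2]$, because $\|c_{j+1}\|^2\le4(m+2)$ and $L\ge100(m+2)$. So $|1-c|$ decays geometrically until it is negligible, and then remains negligible. The same holds for $|u|$ from time $k_0$ on.

\emph{Part 3: stage $0$ sets the scale.} While $|u|\le\delta$, the multipliers of $u$ and $y$ are $\lambda(1+\negl)$ and $\mu(1+\negl)$. Hence
\[
u(k)=\lambda^kU(1+\negl)+O(\alpha),\qquad y(k)=\mu^kY(1+\negl)+O(\alpha).
\]
So $|u|$ passes $\delta$ after a number of steps of order $\ell$. From then on the noise is negligible relative to both $u$ and $y$.

Until time $k_0$, $|u|$ grows geometrically, so $\sum_{k<k_0}u(k)^2=O(1)$. During this time the two multipliers equal $\lambda$ and $\mu$ up to factors $1+O(u^2)+\negl$. Therefore $\lambda^{k_0}\approx1/\alpha$ and $|y(k_0)|\approx\alpha\mu^{k_0}\approx\delta$.

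By Part 2, $B(u)$ then decays geometrically to a negligible size. Thus $|y|\le\delta\ell^C$ at all times, and $|y|\approx\delta$ for $k\ge k_0$. Moreover there is a number $\eps_*$ with $\eps(k)=\eps_*(1+\negl)$ for $k\ge k_0+\gamma\ell$. Since $H(c)$ is bounded, the update for $Z$ gives $\|Z\|\le\delta^3\ell^C$ at all times. Consequently all forcing terms are at most $\delta^N\ell^C$ in absolute value.

\emph{Part 4: stages $1$ to $J$.} We show by induction on $j$ that $k_j-k_{j-1}\asymp\ell$, and that there is a number $\theta_j=-k_j+O(1)$ such that:
\begin{enumerate}
\item[(i)] $c_{ji}(k)=c_{ji}^*(k)+\negl$ for all $i$ and all $k\le\tau$;
\item[(ii)] each register of stage $j$ has ideal value $O(\ell)$, and the corresponding entry of $z(k)$ equals this value up to $\negl$ for $k\ge k_j+\gamma\ell$.
\end{enumerate}
By the induction hypothesis, $1\le A_{ji}(z^*)\le\ell^C$, so $x_{ji}=O(\log\ell)$.

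As long as the clocks of stage $j$ are at most $\delta$ in absolute value, Part 1 shows that they all have multiplier $m_k(1+\negl)$, where $m_k=\lambda-2\eta B(g_{j-1}(k))$. Define a comparison sequence by
\[
\bar c(0)=0,\qquad \bar c(k+1)=m_k\bar c(k)+\eta\eps(k)^N .
\]
Its inputs are nonnegative because $N$ is even. We have $m_k\le1-\eta/8$ for $k<k_{j-1}$, and $\sum_{k\ge k_{j-1}}B(g_{j-1}(k))=O(1)$ by Part 2. So, for $k>k_{j-1}$, an input at time $t<k$ enters $\bar c(k)$ with weight
\[
\asymp\lambda^{k-t}\quad\text{if }t\ge k_{j-1},\qquad O\big(\lambda^{k-k_{j-1}}(1-\eta/8)^{k_{j-1}-t}\big)\quad\text{if }t<k_{j-1}.
\]
It follows that $\bar c(k)\approx\delta^N\lambda^{k-k_{j-1}}$.

The same weights apply to $c_{ji}(k)$, up to factors $1+\negl$. Its initial value, the noise, and all forcing before time $k_{j-1}-\gamma\ell$ together contribute a negligible multiple of $\bar c(k)$. After that time $A_{ji}(z)=A_{ji}(z^*)+\negl$. For $j\le2$ this holds because the amplitudes are constant. For $j>2$ it follows from (ii), because the amplitudes involve only stages at most $j-2$ and $k_{j-1}-\gamma\ell\ge k_{j-2}+\gamma\ell$. Therefore
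\begin{equation}\label{eq:load}
c_{ji}(k)=\big(A_{ji}(z^*)+\negl\big)\,\bar c(k).
\end{equation}
This holds for $k>k_{j-1}$ up to the first time $k'$ with $\bar c(k')\ge\delta^2$, and $k'-k_{j-1}\asymp\ell$. Define $\theta_j$ by $\lambda^{k'+\theta_j}=A_{j0}(z^*)\bar c(k')$. Then $c_{ji}(k')=c^*_{ji}(k')(1+\negl)$.

From time $k'$ on, $B(g_{j-1})$ is negligible, and the forcing and the noise are negligible relative to $c_{ji}$. By Part 1, $\|c_{j+1}\|$ is negligible up to time $k_j+2\gamma\ell$. So between these two times $c_{ji}^+=\varphi(c_{ji})(1+\negl)$. The map $\log c\mapsto\log\varphi(c)$ has derivative in $(0,1]$ for $0<c\le2$, so relative errors accumulate at most additively. Thus $c_{ji}(k)=c^*_{ji}(k)(1+\negl)$ on this interval.

In particular $k_j=-\theta_j+O(1)=k'+O(\ell)$, and all clocks of the stage equal $1+\negl$ at time $k_j+\gamma\ell$. Part 2 covers all later times. Before $k'$, both $c_{ji}$ and $c_{ji}^*$ are negligible. This proves (i).

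By Part 1 the probes are negligible until time $k_0+\gamma\ell$, and after that $\eps=\eps_*(1+\negl)$. So for the entries of stage $j$, the update for $Z$ and (i) give
\[
Z(k)=\eps_*^3\Big(\eta\sum_{0\le t<k}H(c^*(t))+\negl\Big).
\]
When $k\ge k_j+\gamma\ell$, the omitted terms of the ideal sum have negligible total. The ideal values are $O(\ell)$ by~\eqref{eq:delta}, \eqref{eq:ideal} and the boundedness of $P$. This proves (ii). We also obtain $T_0=\eta(k_2-k_1)+O(1)\asymp\ell$.

\emph{Part 5: the last coordinate.} The argument for~\eqref{eq:load} gives $w(k)=(F(z^*)+\negl)\bar c(k)$ for $k_J<k\le\tau$, where now $\bar c(k)\approx\delta^N\lambda^{k-k_J}$. Suppose that $|G-\frac12|\ge\frac15$. Then $|F(z^*)|$ is bounded below. So $\tau=O(\ell)$, and $w(\tau)$ has absolute value greater than $\delta$ and the sign of $G-\frac12$. At this time $|u|$ and all clocks equal $1+\negl$, and $R\le\delta^2\ell^C$.

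We follow $O(\ell)$ further steps. As long as $|u|$ and the clocks equal $1+\negl$, $\delta\le|w|\le3$ and $R\le\delta$, the following hold. First, the vector $(y,Z)$ is multiplied by $1-2\eta w^2\in(0,1]$, up to an error $\negl\cdot\sqrt R+O(\alpha)$. So $R$ remains $O(\delta^2\ell^C)$. Second, the derivatives of $\sigma\Omega-\Phi$ with respect to the clocks and $w$ are $O(R^2)$. So Part 2 still applies, and
\[
w^+=w\big[1+\eta(2-w)(w+\tfrac12)+\negl\big].
\]
Hence $w$ keeps its sign and grows geometrically until $|w|\ge\frac14$. After that its distance to $2$, if $w>0$, or to $-\frac12$, if $w<0$, decays geometrically to a negligible size. The assumed bounds therefore persist. Within $O(\ell)$ steps the iterate is at negligible distance from a local minimum $x^*$, whose type is given by Lemma~\ref{lem:land}.

Near $x^*$ the Hessian is positive definite with norm at most $L$. So $x\mapsto x-\eta\nabla f(x)$ is a strict contraction on a fixed ball around $x^*$, which gives the last assertions.
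\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $d,D,L$ and an algorithm with the following property. Given an effective $F_\sigma$ set $S$, it outputs an $L$-regular polynomial $f:\cR^d\to\cR$ of degree at most $D$, with rational coefficients, such that for every $\eta\in(0,1/L]$ gradient descent from $N(0,\alpha^2I)$ behaves as follows.
\begin{enumerate}
\item If $\eta\in S$, it converges to a global minimum with probability tending to $1$ as $\alpha\to0$.
\item If $\eta\notin S$, there is a sequence $\alpha_n\to0$ such that it converges to a spurious local minimum with probability tending to $1$, uniformly for $\alpha\in[\alpha_n^2,\alpha_n]$.
\end{enumerate}
The same holds for perturbed gradient descent, with ``converges to'' replaced by ``eventually stays within $O(\alpha)$ of''.
\end{theorem}

\begin{proof}
Take $\cM$ from Lemma~\ref{lem:machine} and $f$ from Lemma~\ref{lem:land}. On the event $\mathcal E$, whose probability tends to $1$, Lemma~\ref{lem:real} provides an ideal run with $T_0\asymp\log(1/\alpha)$.

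If $\eta\in S$, then Lemma~\ref{lem:ideal}(a) gives $G\ge\frac34$ for small $\alpha$, so the minimum reached is global. If $\eta\notin S$, take $\ell_n$ from Lemma~\ref{lem:ideal}(b) and let $\alpha_n=e^{-\ell_n}$. For $\alpha\in[\alpha_n^2,\alpha_n]$ we have $T_0\asymp\ell_n$. So $G\le\frac14+o(1)$, and the minimum reached is spurious.
\end{proof}

\section{Consequences}

We first check that the class of sets in Theorem~\ref{thm:main} is exactly the right one.

\begin{proposition}
Let $f$ be an $L$-regular polynomial with rational coefficients, and suppose that every $\eta\in(0,1/L]$ is either good or bad for gradient descent. Then the good step sizes form the intersection of $(0,1/L]$ with an effective $F_\sigma$ set.
\end{proposition}

\begin{proof}
A polynomial has finitely many nondegenerate stationary points. Around each spurious minimum choose a small open ball, with rational center and radius, from which gradient descent converges to that minimum for every $\eta\le1/L$. Gradient descent converges to a spurious minimum exactly when some iterate enters one of these balls. This is a computable union of strict polynomial inequalities in $(x_0,\eta)$, so its probability is a lower semicomputable function of $(\alpha,\eta)$.

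Let $U_n$ be the set of $\eta$ for which this probability exceeds $\frac12$ for some $\alpha<1/n$. These sets are effectively open, uniformly in $n$. A bad step size lies in all of them, and a good one does not.
\end{proof}

\begin{corollary}
Fix any $\eta\in(0,1/L]$. No algorithm decides, from the rational coefficients of an $L$-regular polynomial of degree at most $D$ on $\cR^d$, whether $\eta$ is good. This remains true under the promise that the step sizes in $(0,1/L]$ are either all good or all bad.
\end{corollary}

\begin{proof}
Given a Turing machine, list the interval $(-1,2)$ in every $U_n$ if and when the machine halts. The polynomial of Theorem~\ref{thm:main} then has only bad step sizes if the machine halts, and only good ones otherwise.
\end{proof}

All the polynomials in this reduction have the same local minima, with the same values and the same Hessians.

\begin{corollary}\label{cor:random}
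There is an $L$-regular polynomial with rational coefficients for which $\eta\in(0,1/L]$ is good if it is Martin-L\"of random, and bad otherwise. In particular, a step size drawn from any density on $(0,1/L]$ is almost surely good, while every computable step size in $(0,1/L]$ is bad.
\end{corollary}

\begin{proof}
There is a universal Martin-L\"of test $(U_n)$~\cite{ml}, so the random reals form an effective $F_\sigma$ set. This set has full measure and contains no computable number.
\end{proof}

The opposite behavior also occurs. Taking $S=\mathbb Q$ gives a polynomial whose good step sizes in $(0,1/L]$ are exactly the rational ones.

\section{Conclusion}

We have shown that the memory of saddle points, which makes gradient descent slow in~\cite{du,zuo}, also makes its outcome undecidable. This happens for coercive strict saddle polynomials of fixed degree and dimension, at arbitrarily small step sizes, and noise at the scale of the initialization does not prevent it. Guarantees for small initialization must therefore use more structure than these hypotheses provide. By Corollary~\ref{cor:random}, such a guarantee can even hold for almost every step size and fail for every step size that can be written down.

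These are worst-case statements. A bad step size fails on an infinite sequence of intervals of initialization scales, which need not cover all small scales. The scales in our proof are far below machine precision, which is why we report no experiments. We have also made no attempt to keep $d$ and $D$ small. It would be interesting to find the least possible dimension, and to decide whether the theorem holds when every saddle point is nondegenerate. Finally, our test for integers disappears in continuous time, so the proof leaves open whether the same question is decidable for polynomial gradient flows.

\begin{thebibliography}{99}

\bibitem{du} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos, and A.~Singh. Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}, 2017.

\bibitem{zuo} S.~Zuo. Notes on worst-case inefficiency of gradient descent even in $\cR^2$. arXiv:2008.07513, 2020.

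\bibitem{lmz} Y.~Li, T.~Ma, and H.~Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. \emph{COLT}, 2018.

\bibitem{stoger} D.~St\"oger and M.~Soltanolkotabi. Small random initialization is akin to spectral learning. \emph{NeurIPS}, 2021.

\bibitem{ama} P.-A. Absil, R.~Mahony, and B.~Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.

\bibitem{lee} J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.

\bibitem{musat} A.-A. Mu\c{s}at and N.~Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

\bibitem{ge} R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. \emph{COLT}, 2015.

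\bibitem{jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.

\bibitem{lll} Z.~Li, Y.~Luo, and K.~Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. \emph{ICLR}, 2021.

\bibitem{fghs} J.~Fearnley, P.~Goldberg, A.~Hollender, and R.~Savani. The complexity of gradient descent: $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. \emph{STOC}, 2021.

\bibitem{sohl} J.~Sohl-Dickstein. The boundary of neural network trainability is fractal. arXiv:2402.06184, 2024.

\bibitem{liang} S.~Liang and G.~Mont\'ufar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351, 2025.

\bibitem{cmp} R.~Cardona, E.~Miranda, and D.~Peralta-Salas. Computability and Beltrami fields in Euclidean space. arXiv:2111.03559, 2021.

\bibitem{korda} M.~Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

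\bibitem{sll} I.~O. Shevchenko, J.~Liu, and X.~Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.

\bibitem{ak} P.-A. Absil and K.~Kurdyka. On the stable equilibrium points of gradient systems. \emph{Systems Control Lett.}, 55, 2006.

\bibitem{richardson} D.~Richardson. Some undecidable problems involving elementary functions of a real variable. \emph{J. Symbolic Logic}, 33, 1968.

\bibitem{fiedler} B.~Fiedler and J.~Scheurle. Discretization of homoclinic orbits, rapid forcing and ``invisible'' chaos. \emph{Mem. Amer. Math. Soc.}, 119, 1996.

\bibitem{gelfreich} V.~G. Gelfreich and V.~F. Lazutkin. Splitting of separatrices: perturbation theory and exponential smallness. \emph{Russian Math. Surveys}, 56, 2001.

\bibitem{milnor} J.~Milnor. \emph{Dynamics in One Complex Variable}. Princeton University Press, third edition, 2006.

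\bibitem{mat} Yu.~V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{gd} H.~Gaifman and C.~Dimitracopoulos. Fragments of Peano's arithmetic and the MRDP theorem. In \emph{Logic and Algorithmic}, Monogr. Enseign. Math. 30, 1982.

\bibitem{parikh} R.~Parikh. Existence and feasibility in arithmetic. \emph{J. Symbolic Logic}, 36, 1971.

\bibitem{am} L.~Adleman and K.~Manders. Diophantine complexity. \emph{FOCS}, 1976.

\bibitem{ml} P.~Martin-L\"of. The definition of random sequences. \emph{Information and Control}, 9, 1966.

\end{thebibliography}
\end{document}
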